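\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\ax}[1]{\textsf{#1}}
\newcommand{\axiom}[1]{\medskip\noindent\textbf{\textsf{#1}}:}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{One Exchange Suffices:\\
A Common Proof of the Bentham and Rawls Characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gonzalez and Pnevmatikos characterize the Bentham solution by
\textit{Nonemptiness}, \textit{Anonymity}, \textit{Unanimity},
\textit{Continuity} and a consistency axiom, and treat the Rawls solution by a
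second, parallel proof. For finitely many agents and alternatives, with utilities
in any real interval having more than one point, both solutions are characterized
here by a single argument. It applies consistency once, to an extremal profile and
an exchange of two agents, and needs no lemma or induction. The Bentham theorem is
obtained in full. In the Rawls theorem, \textit{Unanimity} must be restricted to
profiles of identical utility functions: we show that the original axioms are
incompatible when there are at least two alternatives.
\end{abstract}

\textbf{Keywords}: utilitarianism, maximin, consistency, extremal principle

\medskip

\textbf{JEL Classification}: D71

\section{Introduction}\label{intro}

A society that can compare the utilities of its members must still decide how to
combine them. Following \citet{bentham}, it may maximize their sum. Following
\citet{rawls}, it may maximize the smallest of them. The first rule received an
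axiomatic basis from \citet{harsanyi}, and the two have often been studied side by
side. \citet{milnor} characterizes the average and the minimum as criteria for
decision under ignorance, a problem that \citet{maskin} relates to social choice.
\citet{dg} compare utilitarianism with the lexicographic form of maximin through
the information that each requires.

\citet{gp} carry out this comparison for choice correspondences on utility
profiles.\footnote{All references to their statements and proofs are to the arXiv
version.} Their key axiom, related to that of \citet{bb} for zero-sum games, asks
that an alternative chosen at two profiles remain chosen when the profiles are
combined. Combining by a lottery leads to the Bentham solution, which is their main
theorem. Combining by a minimum leads to the Rawls solution. Their proof, the only
one we know, first extends consistency by induction to any number of profiles. It
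then combines the $n$ cyclic shifts of a profile so as to give all $n$ agents the
same utility function, and finally deals with ties by a perturbation. The whole
procedure is carried out once for averages and once more for minima.

The purpose of this note is to give one proof that serves both cases and dispenses
with that construction. Among the profiles at which a given alternative is chosen
and welfare takes given values, we pick one that minimizes a strictly convex,
increasing function. If two agents differed there, exchanging them and applying
consistency would lower the function. So all agents agree, and unanimity decides.

The device of equalizing two unequal terms at an extremum is classical. It is the
argument of \citet{maclaurin} for the inequality of the arithmetic and geometric
means; see \citet[Section~2.6]{hlp}. For averages, the equalizing move is a
transfer in the sense of \citet{dalton}. The two-step plan and the treatment of
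ties come from \citet{gp}, and we only modify their perturbation so that it stays in
the domain. Their proof is already short, and the gain should be measured
accordingly: the lemma, both inductions, the cyclic shifts and the second proof
disappear. In return, we use the fact that a continuous function attains its
minimum on a compact set, so that \ax{Continuity} enters both of our steps and only
the second of theirs.

\subsection*{Illustrative example}

Take three agents (rows) and two alternatives (columns), and let $\tau$ exchange
the first two agents. Combining a profile with its image under $\tau$ gives, for
instance,
\[
\bu=\begin{bmatrix}9&2\\1&4\\2&3\end{bmatrix},\qquad
\frac{\bu+\bu_\tau}{2}=\begin{bmatrix}5&3\\5&3\\2&3\end{bmatrix},\qquad
\bu\wedge\bu_\tau=\begin{bmatrix}1&2\\1&2\\2&3\end{bmatrix}.
\]
The first combination keeps the column averages $(4,3)$, and the second keeps the
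column minima $(1,2)$. Under anonymity and the matching form of consistency,
whatever was chosen at $\bu$ is still chosen. Each combination also lowers the sum
of the exponentials of the entries. Such a move is available as long as two rows
differ. At a profile where the sum cannot be lowered, all rows must therefore equal
$(4,3)$ in the first case and $(1,2)$ in the second.

\medskip

We prove four statements, all for finitely many agents and alternatives and for
utilities in an interval with more than one point.
Proposition~\ref{impossibility} shows that, with at least two alternatives, no
solution satisfies the axioms of Theorem~2 of \citet{gp}. Theorem~\ref{bentham} is
their characterization of the Bentham solution. Theorem~\ref{rawls} is their
characterization of the Rawls solution, corrected by means of a weaker unanimity
axiom that they themselves suggest. Proposition~\ref{pooling} records that our
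proof also works when anonymity and consistency are replaced by one weaker
condition.

\medskip

\noindent\textbf{Structure of the article:} Section~\ref{prelim} fixes the model
and the shared axioms. Section~\ref{main} contains the results, with the common
proof in Section~\ref{common}, which does not rely on
Section~\ref{sectionimposs}. Section~\ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

We recall the framework of \citet{gp}.

\subsection{Definitions and notations}

The set of agents is $N=\{1,\dots,n\}$ with $n\ge2$, and $S$ is a nonempty finite
set of alternatives. Utilities lie in an interval $\cD\subseteq\mathbb R$, which
need not be closed or bounded. Throughout, $\cD$ has more than one
point.\footnote{This is implicit in \citet{gp} and cannot be avoided. If $\cD$ is a
single point, there is only one profile, and selecting any nonempty subset of $S$
satisfies every axiom.} A \textit{profile} is a list $\bu=(u_i)_{i\in N}$ of
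functions $u_i:S\to\cD$, and the numbers $u_i(s)$ are its \textit{entries}. The set
$\cU$ of profiles carries the topology inherited from $\mathbb R^{N\times S}$. We
write $x\wedge y=\min\{x,y\}$, and operations on functions and profiles are taken
entry by entry. For a permutation $\sigma$ of $N$, put
$\bu_\sigma=(u_{\sigma(i)})_{i\in N}$.

A \textit{solution concept} $\varphi$ assigns a set $\varphi(\bu)\subseteq S$ to
every $\bu\in\cU$. The \textit{Bentham} and \textit{Rawls solutions} are
\[
B(\bu)=\argmax_{s\in S}\sum_{i\in N}u_i(s),\qquad
R(\bu)=\argmax_{s\in S}\bigwedge_{i\in N}u_i(s).
\]
The set of alternatives that are best for every agent is
$M(\bu)=\bigcap_{i\in N}\argmax_{s\in S}u_i(s)$.

\subsection{Common axiomatic properties}

Each of the following conditions is required at all profiles.

\axiom{Nonemptiness} $\varphi(\bu)\ne\emptyset$.

\axiom{Anonymity} $\varphi(\bu_\sigma)=\varphi(\bu)$ for every permutation $\sigma$
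of $N$.

\axiom{Unanimity} $\varphi(\bu)\subseteq M(\bu)$ whenever $M(\bu)\neq\emptyset$.

\axiom{Continuity} $\{\bu\in\cU: a\in\varphi(\bu)\}$ is closed in $\cU$ for every
$a\in S$.

\medskip

\noindent The next axiom is a consequence of \ax{Unanimity}. \citet{gp} mention it
after their Theorem~2 as sufficient for their proofs, and liken it to the
faithfulness of \citet{young}, whose term we adopt.

\axiom{Faithfulness} $\varphi(\bu)\subseteq M(\bu)$ whenever $u_1=\dots=u_n$.

\section{Main results}\label{main}

We first explain why the Rawls statement has to be corrected. We then prove the two
characterizations together, and finally note how little of the axioms the proof
uses.

\subsection{An impossibility result}\label{sectionimposs}

The consistency axiom intended for the Rawls solution concerns the entrywise worst
case of two profiles.

\axiom{Minimum Consistency}
$\varphi(\bu)\cap\varphi(\bv)\subseteq\varphi(\bu\wedge\bv)$ for all
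$\bu,\bv\in\cU$.

\medskip

\noindent Theorem~2 of \citet{gp} states that $R$ is characterized by the five
axioms in the next proposition. Only their sufficiency is proved there, and their
necessity fails.

\begin{Proposition}\label{impossibility}
Let $|S|\ge2$. The Rawls solution violates \ax{Unanimity}, and no solution concept
satisfies \ax{Nonemptiness}, \ax{Anonymity}, \ax{Unanimity}, \ax{Continuity} and
\ax{Minimum Consistency}.
\end{Proposition}

\begin{proof}
Take $a\ne b$ in $S$ and $\alpha<\beta$ in $\cD$. For $x\in[\alpha,\beta]$, let
$\bu^x$ give $x$ to every agent at $a$, give $\beta$ to agent~1 at $b$, and have
all other entries equal to $\alpha$. Then $M(\bu^\alpha)=\{b\}$ while
$R(\bu^\alpha)=S$, which proves the first claim.

Suppose that $\varphi$ satisfies the five axioms, and let $\tau$ exchange agents 1
and 2. For $x>\alpha$, the profile $\bu^x\wedge\bu^x_\tau$ gives every agent $x$ at
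$a$ and $\alpha$ elsewhere. By \ax{Anonymity}, \ax{Minimum Consistency} and
\ax{Unanimity},
$\varphi(\bu^x)\subseteq\varphi(\bu^x\wedge\bu^x_\tau)\subseteq\{a\}$. Hence
$a\in\varphi(\bu^x)$ by \ax{Nonemptiness}, and $a\in\varphi(\bu^\alpha)$ by
\ax{Continuity}. This contradicts \ax{Unanimity} at $\bu^\alpha$.
\end{proof}

\subsection{Axiomatic characterization of Bentham and Rawls solutions}
\label{common}

For the Bentham solution, two profiles are combined by a lottery.

\axiom{Objective Expected Consistency}
$\varphi(\bu)\cap\varphi(\bv)\subseteq\varphi(p\bu+(1-p)\bv)$ for all
$\bu,\bv\in\cU$ and $p\in(0,1)$.

\begin{Theorem}[\citealp{gp}]\label{bentham}
The Bentham solution is the unique solution concept that satisfies
\ax{Nonemptiness}, \ax{Anonymity}, \ax{Unanimity}, \ax{Continuity} and
\ax{Objective Expected Consistency}.
\end{Theorem}

\begin{Theorem}[\citealp{gp}, corrected]\label{rawls}
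The Rawls solution is the unique solution concept that satisfies
\ax{Nonemptiness}, \ax{Anonymity}, \ax{Faithfulness}, \ax{Continuity} and
\ax{Minimum Consistency}.
\end{Theorem}

\begin{proof}[Proof of both theorems]
Read the symbols $F$, $*$ and $W$ as follows:
\[
\begin{array}{llll}
\text{Theorem~\ref{bentham}:}\quad & F=B,\quad & x*y=\tfrac12(x+y),\quad
  & W_{\bu}=\tfrac1n\sum_{i}u_i;\\[4pt]
\text{Theorem~\ref{rawls}:} & F=R, & x*y=x\wedge y,
  & W_{\bu}=\bigwedge_{i}u_i.
\end{array}
\]
Thus $F(\bu)$ is the set of maximizers of $W_{\bu}:S\to\mathbb R$. Let $\varphi$
satisfy the axioms. Given $\bu$, choose $\alpha<\beta$ in $\cD$ such that
$[\alpha,\beta]$ contains all entries of $\bu$.

\medskip

\noindent\textbf{Step 1.} \textit{For every $\bu$, we have
$\varphi(\bu)\subseteq F(\bu)$.}

\smallskip

\noindent Let $a\in\varphi(\bu)$. The set
\[
K=\bigl\{\bv\in[\alpha,\beta]^{N\times S}\ :\ a\in\varphi(\bv),\
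W_{\bv}=W_{\bu}\bigr\}
\]
contains $\bu$ and is compact by \ax{Continuity}. Take $\bv\in K$ that minimizes
$\sum_{i,s}e^{v_i(s)}$.

Suppose that $v_i\ne v_j$, and let $\tau$ exchange $i$ and $j$. By \ax{Anonymity}
and consistency, $a\in\varphi(\bv*\bv_\tau)$. The profile $\bv*\bv_\tau$ is $\bv$
with both $v_i$ and $v_j$ replaced by $v_i*v_j$. This leaves $W$ unchanged, so the
profile lies in $K$. But it has a smaller sum of exponentials, since $x*x=x$ and
\[
2e^{x*y}\le 2e^{(x+y)/2}<e^x+e^y\qquad\text{for }x\ne y.
\]
This contradiction shows that all the $v_i$ are equal, hence equal to
$W_{\bv}=W_{\bu}$. \ax{Unanimity} or \ax{Faithfulness} now gives
$a\in M(\bv)=F(\bu)$.

\medskip

\noindent\textbf{Step 2.} \textit{For every $\bu$, we have
$F(\bu)\subseteq\varphi(\bu)$.}

\smallskip

\noindent Let $a\in F(\bu)$, and let $h:S\to\cD$ equal $\beta$ at $a$ and $\alpha$
elsewhere. For $t\in(0,1)$, define $\bw^t\in\cU$ by $w^t_i=(1-t)u_i+th$. Then $a$
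is the only maximizer of $W_{\bw^t}=(1-t)W_{\bu}+th$, so $\varphi(\bw^t)=\{a\}$ by
Step~1 and \ax{Nonemptiness}. Letting $t\to0$, \ax{Continuity} gives
$a\in\varphi(\bu)$.

\medskip

Conversely, $F$ satisfies \ax{Nonemptiness}, \ax{Anonymity} and \ax{Continuity}
because $S$ is finite and $W_{\bu}$ is symmetric in the agents and continuous in
$\bu$. It satisfies \ax{Faithfulness} because $W_{\bu}=u_1$ when all the $u_i$
coincide. A common maximizer of $W_{\bu}$ and $W_{\bv}$ also maximizes
$pW_{\bu}+(1-p)W_{\bv}$ and $W_{\bu}\wedge W_{\bv}$. The first function is
$W_{p\bu+(1-p)\bv}$ in Theorem~\ref{bentham} and the second is $W_{\bu\wedge\bv}$
in Theorem~\ref{rawls}, which gives consistency. Finally, if $a\in M(\bu)$ and
$b\in B(\bu)$, the nonnegative numbers $u_i(a)-u_i(b)$ have a nonpositive sum. They
all vanish, so $b\in M(\bu)$ and $B$ satisfies \ax{Unanimity}.
\end{proof}

\begin{Remark}
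In their second step, \citet{gp} add a small positive constant to each $u_i(a)$.
This leaves the domain when some $u_i(a)$ is the largest element of $\cD$. Mixing
with $h$ avoids the problem, so the proof above also covers intervals such as
$[0,1]$.
\end{Remark}

\subsection{Weakening of the axioms}

\ax{Anonymity} and consistency were used only once, and together. What they
supplied is the following property, where $\bu^{ij}$ denotes $\bu$ with both $u_i$
and $u_j$ replaced by $u_i*u_j$. It resembles the condition by which
\citet{kolmogorov} and \citet{nagumo} characterize means, in which some of the
arguments are replaced by their own mean.

\axiom{$*$-Pooling} $\varphi(\bu)\subseteq\varphi(\bu^{ij})$ for all $\bu\in\cU$
and all distinct $i,j\in N$.

\begin{Proposition}\label{pooling}
\ax{Nonemptiness}, \ax{Faithfulness}, \ax{Continuity} and \ax{$*$-Pooling}
characterize the Bentham solution when $x*y=\frac12(x+y)$, and the Rawls solution
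when $x*y=x\wedge y$.
\end{Proposition}

\begin{proof}
In Step~1 we have $\bv*\bv_\tau=\bv^{ij}$, so \ax{$*$-Pooling} gives
$a\in\varphi(\bv*\bv_\tau)$ directly. The rest of Steps 1 and 2 uses only the other
three axioms. Conversely, $F$ satisfies those three as shown above, and it
satisfies \ax{$*$-Pooling} because $W_{\bu^{ij}}=W_{\bu}$.
\end{proof}

For averages, Step~1 cannot be replaced here by a finite sequence of poolings.
Starting from the utilities $(0,0,1)$ of three agents at some alternative, such a
sequence produces only dyadic rationals and never reaches
$(\frac13,\frac13,\frac13)$.

\section{Conclusion}\label{conclusion}

The two characterizations rest on one observation: pooling two agents who differ
preserves welfare and the chosen alternatives while lowering a convex function, so
nobody differs at its minimum. The argument is the same for the average and for the
worst case. The two solutions part ways only when the axioms are verified, since
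the Bentham solution satisfies \ax{Unanimity} whereas the Rawls solution, with at
least two alternatives, satisfies only its restriction \ax{Faithfulness}.

\end{document}
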